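\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Herm}{\mathbb{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sem}{\mathrm{sc}}
\newcommand{\Ropt}{\mathsf{R}_{\mathrm{opt}}}
\newcommand{\Rpoly}{\mathsf{R}_{\mathrm{poly}}}
\newcommand{\eqlaw}{\overset{\mathrm{law}}{=}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\title{Hidden Noise in the Full-Rank Matrix Tensor Product Model\\ and a Separation of the Microstates Free Entropy Dimensions}
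\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the matrix tensor product model at full rank, in which $K$ Hermitian matrices are conjugated by an unknown unitary and observed in Gaussian noise of variance $t$. For every $K\ge2$ we construct a heteroskedastic signal with only as many degrees of freedom as one matrix. Its observations nevertheless have exactly the same limiting moments as those of a second model, in which $K-1$ views carry far more noise. The excess variance can vanish arbitrarily slowly as $t\to0$. This has two consequences. First, the optimal squared error is at most $(1+o(1))t$, while every polynomial or spectral estimator has error at least $(K-o(1))t$, which to first order is that of the raw data. Second, Voiculescu's free entropy dimension $\delta$ differs from the modification $\delta_0$ that he introduced in 1996: our signal has $\delta=K$ and $\delta_0=1$. The main tool is a realization theorem. Every formal trace whose free cumulants are close enough to those of Gaussian noise is the limit of actual matrices.
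\end{abstract}

\section{Introduction}
A basic question in high-dimensional inference is how much of the information in a noisy matrix can be extracted by a feasible method. For signals of fixed rank there is now a detailed picture. The \emph{matrix tensor product} (MTP) model of Reeves \cite{Reeves} describes several views of the pairwise interactions of a set of latent variables. Rossetti and Reeves \cite{RR} designed an approximate message passing (AMP) algorithm for it, whose state evolution is driven by a completely positive map. When this map is small, the uninformative fixed point is stable, and weak side information is not amplified even if the signal is identifiable. Later work gives sharp spectral thresholds for multi-view models \cite{YSL} and shows that, at rank one, AMP is optimal among polynomials of sublinear degree \cite{FJSW}.

Less is known when the rank is comparable to the dimension. For one view of a rotationally invariant signal there is no computational obstacle, since shrinking the observed eigenvalues is optimal \cite{BABP,Semerjian}. With several views, shrinkage rules are replaced by noncommutative polynomials, and degrees of freedom are counted by Voiculescu's \emph{microstates free entropy dimension}. The latter has two definitions. The original one, $\delta$ \cite{V2}, measures the volume of all matrix tuples that have the moments of the noisy data. The modified one, $\delta_0\le\delta$ \cite{V3}, counts only the tuples that really split into signal and noise. Equality would mean that, at high signal-to-noise ratio, the moments of the data already reveal its low-dimensional structure. Whether the two can differ is recorded as unknown in Voiculescu's survey \cite{Vsurvey}, and we know of no later answer.

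In this work we show that they can differ by any integer amount. We construct a $K$-view signal with the following properties.
\begin{itemize}
\item At every noise level, the data have the same limiting moments as data from a much noisier model (Theorem~\ref{th:hidden}).
\item At small noise, all but a fraction $1/K$ of the noise can be removed, but polynomial estimators remove a vanishing fraction (Theorem~\ref{th:gap}).
\item The signal has $\delta_0=1$ and $\delta=K$ (Theorem~\ref{th:dim}).
\end{itemize}

The closest earlier result is the separation $\chi<\chi^*$ of the microstates and non-microstates free entropies, obtained in \cite{OpenAI} for a large number of variables; see also Jekel \cite{Jekel}. It can be read as saying that polynomial estimators are suboptimal on some range of noise levels. Since $\chi\le\chi^*$ \cite{BCG}, a lower bound on $\chi^*$ does not produce any matrices. To bound $\delta$ from below we have to build a large set of matrices that match every moment of the data. We do so with Theorem~\ref{th:real}, a multivariate and matricial version of a theorem of Bercovici and Voiculescu \cite{BV}.

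The construction was suggested by the stability analysis and the block-heteroskedastic example in \cite{RR}, although no result of that paper is used in the proofs. It is also close in spirit to quiet planting \cite{KZ}. The signal is an operator-valued semicircular system in the sense of Shlyakhtenko \cite{Sband,SA}. That a singular variance profile forces $\delta_0\le1$ goes back to Voiculescu \cite{V3} and was extended by Hayes \cite{Hayes}. Singular measures with decaying Fourier coefficients were used by Houdayer and Shlyakhtenko \cite{HS} to build factors that resemble free group factors.

\subsection{The full-rank matrix tensor product model}
Let $\Herm_n$ be the space of $n\times n$ Hermitian matrices. For tuples of complex matrices we put $\langle A,B\rangle=n^{-1}\sum_k\Tr(A_k^*B_k)$ and $\|A\|_2^2=\langle A,A\rangle$. We take the latent factor of the MTP to be a unitary matrix $U$, and observe
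\begin{align}\label{eq:model}
Y_k=X_k+\sqrt t\,G_k,\qquad X_k=U\Lambda_kU^*,\qquad k=1,\dots,K.
\end{align}
Here $G\in\Herm_n^K$ has density proportional to $\exp(-n^2\|G\|_2^2/2)$, so its components are independent GUE matrices. The couplings $\Lambda_k\in\Herm_n$ are known only through their limiting moments.

To make this precise, let $x=(x_1,\dots,x_K)$ be a self-adjoint tuple in a von Neumann algebra with a faithful normal tracial state $\tau$. Its \emph{law} is the functional $P\mapsto\tau(P(x))$ on noncommutative polynomials. A sequence $X^{(n)}\in\Herm_n^K$ \emph{approximates} $x$ if it is bounded in operator norm and $n^{-1}\Tr P(X^{(n)})\to\tau(P(x))$ for all $P$. We call $x$ \emph{matricial}, or Connes-embeddable, if such a sequence exists. Our statements about approximating sequences also hold along subsequences.

We compare two risks:
\begin{align}
\Ropt(t)&=\inf_{(\hat X_n)}\ \sup_{(X^{(n)})}\ \limsup_{n\to\infty}\ \E\|\hat X_n(Y)-X^{(n)}\|_2^2,\\
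\Rpoly(t)&=\inf_{P}\ \lim_{n\to\infty}\ \E\|P(Y)-X^{(n)}\|_2^2 .
\end{align}
In the first, the estimators are arbitrary and the supremum is over sequences approximating $x$. In the second, $P$ is a $K$-tuple of polynomials of any fixed degree, and the limit does not depend on the approximating sequence. Both kinds of estimator are thus designed from the same information, namely $t$ and the law of $x$. Using $Y$ itself gives $\Ropt(t)\le\Rpoly(t)\le Kt$.

\subsection{Definitions and notation}
We write $\|a\|_2^2=\tau(a^*a)$. The letter $s$ always denotes a standard free semicircular family that is free from the other variables present. The data \eqref{eq:model} almost surely approximate $y=x+\sqrt t\,s$. This and other standard facts are listed as \ref{F:free}--\ref{F:gauss} in Appendix~\ref{app:useful}.

For a neighborhood $\cO$ of the law of $y$, let $\Gamma_R(\cO,n)$ be the set of tuples in $\Herm_n^K$ with operator norms at most $R$ and law in $\cO$. With volume measured by $\|\cdot\|_2$, the microstates free entropy is
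\begin{align}
\chi(y)=\sup_R\ \inf_{\cO}\ \limsup_{n\to\infty}\big(n^{-2}\log\vol\Gamma_R(\cO,n)+K\log n\big).
\end{align}
To define $\chi(y:s)$, one takes $\cO$ to be a neighborhood of the law of $(y,s)$ and projects $\Gamma_R(\cO,n)$ onto its first $K$ matrices. The two dimensions are
\begin{align}\label{eq:dims}
\delta(x)=K+\limsup_{t\to0}\frac{\chi(x+\sqrt t\,s)}{|\log\sqrt t|},\qquad
\delta_0(x)=K+\limsup_{t\to0}\frac{\chi(x+\sqrt t\,s:s)}{|\log\sqrt t|}.
\end{align}

Let $T_1,\dots,T_N$ be noncommuting self-adjoint indeterminates, and let $T_w$ be the monomial indexed by a word $w$ of length $|w|$. A \emph{formal law} is a linear functional $\mu$ on polynomials with $\mu(1)=1$, $\mu(PQ)=\mu(QP)$ and $\mu(P^*)=\overline{\mu(P)}$. It need not be positive. The free cumulants $\kappa_w$ of any unital functional are defined by
\begin{align}\label{eq:mc}
\mu(T_w)=\sum_{\pi}\prod_{V\in\pi}\kappa_{w|V},
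\end{align}
where $\pi$ runs over the non-crossing partitions of the positions of $w$. The standard semicircular cumulants $\kappa^{\sem}_w$ equal one if $w=aa$ for some letter $a$, and zero otherwise.

For $w=a_1\cdots a_D$, define a linear functional $\varphi_w$ on monomials by
\begin{align}
\varphi_w(P)=\sum_{P=P_0T_{a_1}P_1\cdots T_{a_D}P_D}\mu(P_0)\cdots\mu(P_D),\qquad \varphi_\emptyset=\mu .
\end{align}
Sorting \eqref{eq:mc} by the block that contains the first letter gives
\begin{align}\label{eq:first}
\mu(T_aP)=\sum_w\kappa_{aw}\,\varphi_w(P).
\end{align}
Sums over $w$ include the empty word.

\section{Hidden noise}
\subsection{A multiscale heteroskedastic signal}\label{sec:signal}
Fix $K\ge2$ and a function $\sigma:(0,\infty)\to(0,1)$ with $c:=1-\sup\sigma>0$ and $\sigma(t)\to0$ as $t\to0$. The convergence may be as slow as we like. Choose numbers $t_0>t_1>\cdots$ tending to zero and primes $p_1<p_2<\cdots$ congruent to $1$ modulo $4$, and put $m_J=p_1\cdots p_J$, with $m_0=1$. We require the following for every $J\ge0$.
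\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} $\sigma(t)\le(1-c)2^{-J-1}$ whenever $t<t_J$.
\item\label{P2} $p_{J+1}^{1/4}\ge768\,Km_J^2\max\{m_J/\sqrt{t_J},\,1/\sqrt c\}$.
\end{enumerate}
These can be met by choosing the $t_J$ first and then the primes one at a time. Note that $p_{J+1}\ge p_J^2$.

Let $\Omega=\prod_j\Z_{p_j}$, with $\tau$ given on $L^\infty(\Omega)$ by Haar measure. Identifying $\Z_p$ with $\{0,\dots,p-1\}$, we define the first component of the signal by
\begin{align}
x_1(\omega)=\sum_{j\ge1}\omega_j/p_j^3\in[0,1].
\end{align}
For $a\in\prod_{j\le J}\Z_{p_j}$, let $e_a$ be the indicator of the cylinder of sequences that begin with $a$. Since $\sum_{j>i}p_j^{-2}\le p_i^{-3}/2$, the images of these $m_J$ cylinders under $x_1$ are at mutual distance at least
\begin{align}\label{eq:sep}
\gamma_J:=p_J^{-3}/2 .
\end{align}
In particular, the distribution of $x_1$ has no atoms.

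Let $\nu_j$ be the probability measure on $\Z_{p_j}$ whose density with respect to the uniform measure is $1+\frac12\big(\frac{\cdot}{p_j}\big)$, where $\big(\frac{\cdot}{p}\big)$ is the Legendre symbol. It is symmetric. By the evaluation of Gauss sums, its nontrivial Fourier coefficients have modulus $p_j^{-1/2}/2$. Let $\eta$ be convolution with $\bigotimes_j\nu_j$. This is a unital completely positive map on $L^\infty(\Omega)$, and
\begin{align}\label{eq:profile}
\tau(e_a\,\eta(e_b))=\frac{\Sigma_J(a,b)}{m_J^2},\qquad
\Sigma_J(a,b):=\prod_{j\le J}\Big(1+\tfrac12\Big(\frac{a_j-b_j}{p_j}\Big)\Big)\ge2^{-J}.
\end{align}

A self-adjoint family $(u_i)$ is \emph{$\eta$-semicircular} if it obeys the following Wick rule. The trace of a product of $u_i$'s and elements of $L^\infty(\Omega)$ is a sum over the non-crossing pairings of the $u$'s that match equal indices. Each pairing is evaluated by repeatedly replacing an innermost $u_i\,g\,u_i$ by $\eta(g)$, and finally applying $\tau$. Whenever $\eta$ is convolution with a symmetric probability measure, such families exist in a tracial von Neumann algebra containing $L^\infty(\Omega)$, with $\|u_i\|\le2$ \cite{SA}. We complete the signal $x$ by taking $x_2,\dots,x_K$ to be $\eta$-semicircular.

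\begin{remark}
Truncated at depth $J$, this is the limit of a block model \cite{Sband}. The indices are split into $m_J$ equal groups, and $\Lambda_1$ is a diagonal covariate that labels the groups. The other couplings are independent Gaussian matrices with variance $\Sigma_J(a,b)/n$ between groups $a$ and $b$. Each level multiplies the variance by $3/2$ on the edges of a Paley graph and by $1/2$ on its non-edges. The unitary $U$ hides the basis in which this structure is visible.
\end{remark}

\begin{theorem}\label{th:hidden}
The tuple $x$ is matricial. For every $t>0$ there is a matricial $K$-tuple $z$ such that
\begin{align}\label{eq:hidden}
x+\sqrt t\,(s_1,s_2,\dots,s_K)\ \eqlaw\ z+\sqrt{t+\sigma(t)}\,(0,s_2,\dots,s_K).
\end{align}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofhidden}.
\end{proof}

The identity is exact and involves moments of all orders. A small amount of noise in the first view is traded for a much larger amount in every other view.

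\subsection{Formal laws close to Gaussian noise}
The tuple $z$ will be specified by its cumulants. The difficulty is to show that these define a positive functional, and moreover one that comes from matrices.

\begin{theorem}\label{th:real}
Let $\mu$ be a formal law in $N$ variables with cumulants $\kappa_w=\kappa_w^{\sem}+r_w$, and suppose that
\begin{align}\label{eq:small}
\max_{a\le N}\ \sum_w|r_{aw}|\,12^{|w|}\le\tfrac14 .
\end{align}
Then $\mu$ is the law of a self-adjoint tuple in a unital $C^*$-algebra generated by a semicircular family. In particular, $\mu$ is positive and matricial.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

We will check \eqref{eq:small} with the next lemma. For a function $g$ on a compact abelian group, let $\|g\|_W$ be the sum of the moduli of its Fourier coefficients. This norm is submultiplicative and dominates $|\tau(g)|$.

\begin{lemma}\label{lem:residual}
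Let $\eta$ be convolution with a symmetric probability measure whose nontrivial Fourier coefficients have modulus at most $\beta^2/4$. Let $(u_i)$ be $\eta$-semicircular, and let $f$ be a real function with $\|f\|_W\le\beta$. Then every cumulant of order $D$ of $(f,(u_i))$ is within $(16\beta)^D$ of the corresponding cumulant of $(0,(s_i))$.
\end{lemma}
\begin{proof}
Write $\eta=\tau(\cdot)1+\eta_0$, so that $\|\eta_0(g)\|_W\le\beta^2\|g\|_W/4$. Define a unital functional $\mu_0$ on words in $f$ and the $u_i$ by the Wick rule, with $\eta_0$ in place of $\eta$. A word of length $D$ with $2q$ letters of type $u$ has at most $4^q$ non-crossing pairings. Its value therefore has modulus at most $4^q(\beta^2/4)^q\beta^{D-2q}=\beta^D$. By \ref{F:cum}, the cumulants of $\mu_0$ are at most $(16\beta)^D$ in modulus.

Now compute a moment of $(f,(u_i))$, choosing for each pair either the summand $\tau$ or the summand $\eta_0$. Fix the set of $\tau$-pairs. These cut the other letters into regions, and the $\eta_0$-pairs form an arbitrary admissible pairing within each region. A $\tau$-pair returns a scalar, so the sum over the $\eta_0$-pairs is the product of the values of $\mu_0$ on the regions.

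Expand each of these values by \eqref{eq:mc}. The result is a sum over non-crossing partitions in which each block is marked either as a semicircular pair or as a cumulant of $\mu_0$. Hence the cumulants of $(f,(u_i))$ are the sums of those of $(0,(s_i))$ and those of $\mu_0$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:residual} plays the part of the stability condition in \cite{RR}. The function $f$ is weak side information about the hidden groups. The map $\eta$ carries it from one index to another, and contracts it strongly at each step.
\end{remark}

\subsection{Proof of Theorem~\ref{th:hidden}}\label{sec:proofhidden}
Fix $t>0$ and let $J\ge0$ be the least index with $t\ge t_J$. Write $m=m_J$, $p=p_{J+1}$ and $v=t+\sigma(t)$. By \ref{P1}, or by the definition of $c$ if $J=0$,
\begin{align}\label{eq:room}
\sigma(t)\le(1-c)2^{-J}.
\end{align}
We treat the first $J$ levels exactly, as a block structure, and all deeper levels as a perturbation.

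Let $\eta'$ be convolution with $\bigotimes_{j>J}\nu_j$, and let $f=\sum_{j>J}\omega_j/p_j^3$. A function on $\Z_{p_j}$ satisfies $\|g\|_W\le\sqrt{p_j}\,\|g\|_\infty$, so $\|f\|_W\le2p^{-3/2}$. Thus Lemma~\ref{lem:residual} applies to $\eta'$ and $f$ with $\beta=2p^{-1/4}$.

\emph{Block form.} Let $(E_i)_{i\le m^2}$ be the standard basis of $\Herm_m$, orthonormal for the unnormalized trace. Each $E_i$ is supported on the entries $(a,b)$ and $(b,a)$ for one pair of groups, and we put $\lambda_i=\Sigma_J(a,b)$. Let $(F_i)$ be another orthonormal basis, with $F_1=I/\sqrt m$. Take an $\eta'$-semicircular family $(u_{ki})_{k\ge2}$, and a standard semicircular family $(s_{ki})_{k\ge1}$ free from it and from $f$. With $\Lambda$ the diagonal matrix of the values $\sum_{j\le J}a_j/p_j^3$, we may realize $(x,s)$ as
\begin{align*}
x_1&=\Lambda\otimes1+I\otimes f,& s_1&=m^{-1/2}\sum_iF_i\otimes s_{1i},\\
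x_k&=m^{-1/2}\sum_i\sqrt{\lambda_i}\,E_i\otimes u_{ki},& s_k&=m^{-1/2}\sum_iE_i\otimes s_{ki}\qquad(k\ge2).
\end{align*}
Indeed, for $k\ge2$ a pair of $x_k$'s around $B\otimes g$ contributes $m^{-1}\sum_i\lambda_iE_iBE_i\otimes\eta'(g)$, which equals $\eta(B\otimes g)$ for diagonal $B$. Likewise, $\sum_iE_iBE_i=\sum_iF_iBF_i=\Tr(B)I$ for all $B$, which shows that $s$ is standard semicircular and free from $x$.

It follows that $y=x+\sqrt t\,s$ is given by
\begin{align}\label{eq:blocks}
y_1=\Lambda\otimes1+I\otimes h_0+\sqrt{t/m}\sum_{i\ge2}F_i\otimes s_{1i},\qquad
y_k=m^{-1/2}\sum_iE_i\otimes h_{ki}\quad(k\ge2),
\end{align}
where
\begin{align}
h_0=f+\frac{\sqrt t}{m}\,s_{11},\qquad h_{ki}=\sqrt{\lambda_i}\,u_{ki}+\sqrt t\,s_{ki}.
\end{align}
The tuple $h$ has $N\le Km^2$ components and is free from $(s_{1i})_{i\ge2}$. Its law therefore determines the law of $y$.

\emph{Subtracting the noise.} Take the cumulants of $h$ and subtract $v$ from the variance of each $h_{ki}$, leaving all others unchanged. By \ref{F:cum} this defines a formal law. By \eqref{eq:profile} and \eqref{eq:room}, we have $\lambda_i+t-v\ge c\lambda_i$. Rescale the formal law by dividing the variable $h_0$ by $\sqrt t/m$ and the variable $h_{ki}$ by $\sqrt{\lambda_i+t-v}$.

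The resulting cumulants are $\kappa^{\sem}_w+r_w$, where $r_w$ is the difference in Lemma~\ref{lem:residual} multiplied by one factor for each letter. That factor is $m/\sqrt t$ for $h_0$, and at most $1/\sqrt c$ for the other variables. By \ref{P2},
\begin{align}
|r_w|\le\varepsilon^{|w|},\qquad \varepsilon=32\,p^{-1/4}\max\{m/\sqrt t,\,1/\sqrt c\}\le\frac1{24N}.
\end{align}
The left side of \eqref{eq:small} is then at most $\varepsilon\sum_{D\ge0}(12N\varepsilon)^D\le2\varepsilon<1/4$.

Apply Theorem~\ref{th:real} and undo the rescaling. This gives a tuple $\tilde h$ in a $C^*$-algebra generated by semicirculars, which we take free from all the $s_{ki}$. Cumulants of free tuples add, so $(\tilde h_0,(\tilde h_{ki}+\sqrt v\,s_{ki}))$ has the same law as $h$. Define $z$ by substituting $\tilde h$ for $h$ in \eqref{eq:blocks}. Then \eqref{eq:hidden} holds.

By \ref{F:matricial}, both $z$ and the right side of \eqref{eq:hidden} are matricial. Letting $t\to0$ and using \ref{F:matricial} again shows that $x$ is matricial.\qed

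\section{Fundamental and computational limits}
\subsection{The signal occupies few orbits}
The \emph{orbit} of $Z\in\Herm_n^K$ is the set of tuples $(UZ_kU^*)_k$ with $U$ unitary. Let $D_n$ be the diagonal matrix of the $i/n$-quantiles of $x_1$, for $1\le i\le n$. The next proposition says that, to leading order, the only unknown in the signal is $U$. Its proof follows the idea of \cite{V3}.

\begin{prop}\label{prop:orbits}
Let $\epsilon,\alpha>0$. For all large $n$ there is a union $\cM_n$ of at most $e^{\alpha n^2}$ orbits, of tuples $Z$ with $Z_1=D_n$ and $\|Z\|_2\le2\sqrt K$, such that every sequence approximating $x$ is eventually within distance $\epsilon$ of $\cM_n$.
\end{prop}
\begin{proof}
The average of $\big(1+\frac12\big(\frac{\cdot}{p}\big)\big)^{1/2}$ is below $\theta=0.98$ for all $p\ge5$. So the average of $\sqrt{\Sigma_J}$ is at most $\theta^J$, and therefore
\begin{align}\label{eq:singular}
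m_J^{-2}\,\#\{(a,b):\Sigma_J(a,b)>1\}\le\theta^J,\qquad
m_J^{-2}\sum_{\Sigma_J(a,b)\le1}\Sigma_J(a,b)\le\theta^J .
\end{align}
By \eqref{eq:sep}, each $e_a$ is a continuous function of $x_1$. Applying the same functions to $D_n$ gives diagonal projections $\Pi_a$ that sum to $I$ and have rank $(1+o(1))n/m_J$. Let $V_n\subset\Herm_n^{K-1}$ consist of the tuples whose $(a,b)$ blocks vanish whenever $\Sigma_J(a,b)\le1$. For large $n$ we have $\dim V_n\le K\theta^Jn^2$.

Let $X$ approximate $x$. Conjugate it so that $X_1$ is diagonal and increasing. Then $\|X_1-D_n\|_2\to0$, so $(D_n,X_2,\dots,X_K)$ also approximates $x$. By \eqref{eq:profile},
\begin{align*}
\|\Pi_aX_k\Pi_b\|_2^2\to\Sigma_J(a,b)/m_J^2\qquad(k\ge2).
\end{align*}
By \eqref{eq:singular}, the tuple $(X_2,\dots,X_K)$ is eventually within $(K\theta^J)^{1/2}$ of the ball of radius $\sqrt K$ in $V_n$. That ball has an $\epsilon/2$-net with at most $(1+4\sqrt K/\epsilon)^{K\theta^Jn^2}$ points. Prepend $D_n$ to each net point and let $\cM_n$ be the union of the resulting orbits. Both claims hold once $J$ is large enough.
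\end{proof}

\subsection{Optimal and polynomial estimation}
\begin{theorem}\label{th:gap}
For the signal $x$ of Section~\ref{sec:signal}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\limsup_{t\to0}\Ropt(t)/t\le1$.
\item For every $t>0$, $\ \Rpoly(t)\ge(K-1)\,t\,\sigma(t)/(t+\sigma(t))$.
\item If $\sigma(t)/t\to\infty$ as $t\to0$, then $\Rpoly(t)/t\to K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is proved in Appendix~\ref{app:est}.

For (b), let $\zeta_k$ be the conditional expectation of $s_k$ onto the von Neumann algebra generated by $y=x+\sqrt t\,s$. Polynomials are $\|\cdot\|_2$-dense in that algebra, and $x_k=y_k-\sqrt t\,s_k$. By \ref{F:free},
\begin{align}\label{eq:rpoly}
\Rpoly(t)=t\sum_{k=1}^K\big(1-\|\zeta_k\|_2^2\big).
\end{align}
Let $\varphi_k$ be defined from the law of $y$. Applying \eqref{eq:first} to the tuple $(s_k,y)$ gives the free Stein identity
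\begin{align}\label{eq:stein}
\tau(\zeta_kP(y))=\tau(s_kP(y))=\sqrt t\,\varphi_k(P).
\end{align}
The right side of \eqref{eq:hidden} has the same law, and so the same $\varphi_k$. The Stein identity for that tuple, with Cauchy--Schwarz, gives $\sqrt{t+\sigma(t)}\,|\varphi_k(P)|\le\|P(y)\|_2$ for $k\ge2$. Hence
\begin{align}\label{eq:zeta}
\|\zeta_k\|_2^2\le\frac{t}{t+\sigma(t)}\qquad(k\ge2),
\end{align}
which proves (b).

For (c), it remains to show that $\|\zeta_1\|_2\to0$. Let $\mu$ be the law of $y$. For a word $w$, traciality gives
\begin{align*}
\sum_k\varphi_k(T_kT_w-T_wT_k)=\sum_{i=1}^{|w|}\Big(\mu(T_{w_{\le i}})\mu(T_{w_{>i}})-\mu(T_{w_{<i}})\mu(T_{w_{\ge i}})\Big)=0,
\end{align*}
because the sum telescopes. With \eqref{eq:stein}, this yields Voiculescu's identity $\sum_k[\zeta_k,y_k]=0$. By \eqref{eq:zeta},
\begin{align*}
\|[\zeta_1,x_1]\|_2\le4\sqrt t+2\sum_{k\ge2}\|y_k\|\,\|\zeta_k\|_2\to0 .
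\end{align*}
Fix $J$ and let $\mathcal E(g)=\sum_ae_age_a$, which is an orthogonal projection. Freeness gives $\|\mathcal E(s_1)\|_2^2=1/m_J$. The separation \eqref{eq:sep} gives $\|g-\mathcal E(g)\|_2\le\|[g,x_1]\|_2/\gamma_J$ for all $g$. Therefore
\begin{align*}
\|\zeta_1\|_2^2=\tau(s_1\zeta_1)\le m_J^{-1/2}+\|[\zeta_1,x_1]\|_2/\gamma_J .
\end{align*}
Let $t\to0$ and then $J\to\infty$.
\end{proof}

\begin{remark}
Consider any iteration that starts from the $Y_k$ and uses a fixed number of linear combinations, matrix products and continuous spectral denoisers. By polynomial approximation, its limiting error is at least $\Rpoly(t)$. Linear shrinkage has error $t/(1+t)$ on each view $k\ge2$. So wherever $\sigma(t)$ is close to one, \eqref{eq:zeta} shows that no such iteration does appreciably better on those views.
\end{remark}

\section{The two microstates dimensions}
\begin{theorem}\label{th:dim}
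For every $K\ge2$, the matricial tuple $x$ of Section~\ref{sec:signal} satisfies
\begin{align}
\delta_0(x)=1,\qquad\delta(x)=K .
\end{align}
More precisely, for $0<t\le1$ and $y=x+\sqrt t\,s$,
\begin{align}
\chi(y)&\ge\chi(y_1)+\tfrac{K-1}2\log\big(2\pi e\,(t+\sigma(t))\big),\label{eq:lower}\\
\chi(y:s)&\le\tfrac{K-1}2\log t+C_K,\label{eq:upper}
\end{align}
where $\chi(y_1)=o(|\log t|)$ and $C_K$ depends only on $K$. The conclusion $\delta(x)=K$ assumes that $\sigma$ is chosen with $\log\sigma(t)=o(|\log t|)$.
\end{theorem}
\begin{proof}
\emph{Proof of \eqref{eq:lower}.} Let $z$ be as in Theorem~\ref{th:hidden}, with an approximating sequence $Z$, and put $v=t+\sigma(t)$. Note that $z_1$ and $y_1$ have the same law. Fix a neighborhood $\cO$ of the law of $y$ and a cutoff $R>\sup_{n,k}\|Z_k\|_\op+3\sqrt v$.

Suppose that $A\in\Herm_n$ approximates $y_1$, with $\|A\|_\op\le R$. After conjugating $Z$, we have $\|A-Z_1\|_2\to0$. By \ref{F:free} and \eqref{eq:hidden}, the tuple
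\begin{align*}
(A,\ Z_2+\sqrt v\,G_2,\ \dots,\ Z_K+\sqrt v\,G_K)
\end{align*}
then lies in $\Gamma_R(\cO,n)$ with probability tending to one. Arguing by contradiction along shrinking neighborhoods, we obtain a neighborhood $\cO_1$ of the law of $y_1$ with the following property. For all large $n$ and all $A\in\Gamma_R(\cO_1,n)$, the section of $\Gamma_R(\cO,n)$ over $A$ has probability at least $1/2$ under some translate of the law of $\sqrt v\,(G_2,\dots,G_K)$.

Outside an event of vanishing probability, the density of that law is at most
\begin{align*}
\big(n^2/(2\pi ev)\big)^{(K-1)n^2/2}\,e^{o(n^2)}.
\end{align*}
Each section therefore has volume at least $(2\pi ev/n^2)^{(K-1)n^2/2}e^{-o(n^2)}$, uniformly in $A$. Integrating over $A$ gives \eqref{eq:lower}.

\emph{The first view.} For $\rho,t\in(0,1)$ and real $a\neq b$,
\begin{align*}
\log|a-b|\ge\log\rho+\mathbf 1_{\{|a-b|\le\rho\}}\log\sqrt t+\mathbf 1_{\{|a-b|\le\sqrt t\}}\log\frac{|a-b|}{\sqrt t}.
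\end{align*}
Let $a$ and $b$ be independent samples from the distribution of $y_1$. By the density bound in \ref{F:one}, the last term has expectation at least $-2/\pi$. As $t\to0$, the distribution of $y_1$ converges weakly to that of $x_1$, which has no atoms. Hence $\limsup_{t\to0}\Pr(|a-b|\le\rho)$ tends to zero with $\rho$. The formula in \ref{F:one} now gives $\chi(y_1)\ge-o(|\log t|)$.

Both $\chi(y_1)$ and $\chi(y)$ are bounded above for $t\le1$, because the second moments are bounded. So $\chi(y_1)=o(|\log t|)$. If $\log\sigma(t)=o(|\log t|)$, then \eqref{eq:lower} gives $\chi(y)=o(|\log t|)$, and $\delta(x)=K$.

\emph{Proof of \eqref{eq:upper}.} Take $\cM_n$ from Proposition~\ref{prop:orbits} with $\epsilon=\sqrt t$ and $\alpha=1$. If $(Y,S)$ approximates $(y,s)$, then $Y-\sqrt t\,S$ approximates $x$. Fix $R$. By the same contradiction argument, for a small enough neighborhood and all large $n$, every $Y$ counted in $\chi(y:s)$ is within $3\sqrt{Kt}$ of $\cM_n$.

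Every unitary is $e^{iH}$ with $\|H\|_\op\le\pi$, and this map is $1$-Lipschitz in operator norm. By \ref{F:gauss}, the unitary group has a $\sqrt t$-net in operator norm with at most $(1+2\pi/\sqrt t)^{n^2}$ points. Rounding $U$ to this net moves a point of $\cM_n$ by at most $4\sqrt{Kt}$. All the relevant $Y$ thus lie in $e^{n^2}(1+2\pi/\sqrt t)^{n^2}$ balls of radius $7\sqrt{Kt}$ in dimension $Kn^2$. Consequently
\begin{align*}
\chi(y:s)\le1+\log(1+2\pi/\sqrt t)+\tfrac K2\log(98\pi e\,t).
\end{align*}
This proves \eqref{eq:upper}, and so $\delta_0(x)\le1$. The reverse inequality is \ref{F:jung}.
\end{proof}

\begin{remark}
By \eqref{eq:singular}, the measure $\bigotimes_j\nu_j$ is singular. By \cite[Theorem 1.5]{Hayes}, applied to the subalgebra $L^\infty(\Omega)$, the von Neumann algebra generated by $x$ has $1$-bounded entropy zero. Every finite generating tuple of it therefore has $\delta_0\le1$. Theorem~\ref{th:dim} shows that this conclusion fails for $\delta$. In that theory, the passage from $\delta$ to $\delta_0$ is a necessity and not a technical convenience.
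\end{remark}

\section{Conclusion and discussion}
With two or more views, the full-rank MTP can have a hard phase that persists at arbitrarily small noise. In our example the obstruction is exact: a second matrix model, with much more noise, reproduces all the limiting moments of the data. The error of a polynomial estimator is determined by those moments and by $t$, and this accounts for the factor $K$ between the two risks. The second model also supplies the extra microstates that separate $\delta$ from $\delta_0$.

The example uses widely separated scales, and the lower bound concerns polynomials whose degree is fixed as $n\to\infty$. We make no claim about all polynomial-time algorithms. It would be interesting to replace \eqref{eq:small} by a sharp condition on a completely positive map, as at fixed rank, and to decide whether hidden noise occurs for latent factors with independent entries.

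\appendix

\section{Proof of Theorem~\ref{th:real}}\label{app:real}
We construct a score function for $\mu$ directly from its cumulants, without using positivity. We then run the Langevin dynamics with this score and show that its stationary law is $\mu$. The recursion \eqref{eq:higher} is Voiculescu's adjoint formula \cite{V5}. The use of stationary free diffusions follows \cite{BS,GS}, and the uniqueness argument follows \cite{GMS}.

\subsection{Moment bounds}
Let $b_D=\max_{|w|=D}|\mu(T_w)|$ and $k_D=\max_{|w|=D}|\kappa_w|$. By \eqref{eq:small}, $k_D\le\mathbf 1_{\{D=2\}}+12^{1-D}/4$, so $\sum_{D\ge1}k_D2^{-D}\le1/2$. By \eqref{eq:first}, the partial sums $B_L=\sum_{D\le L}b_D3^{-D}$ satisfy $B_0=1$ and
\begin{align*}
B_L\le1+\sum_{D\ge1}k_D\,(B_{L-1}/3)^D .
\end{align*}
By induction, $B_L\le3/2$ for all $L$. Since $b_0=1$, it follows that $|\mu(T_w)|\le3^{|w|}$ for all $w$.

Let $\cA$ be the Banach $*$-algebra of series $P=\sum_wc_wT_w$ with finite norm $\|P\|=\sum_w|c_w|5^{|w|}$. Then $\mu$ extends to a functional of norm one on $\cA$. Define operators on $\cA$ by
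\begin{align}
L_aT_w=\sum_{w=w'aw''}\mu(T_{w'})\,T_{w''},\qquad R_aT_w=\sum_{w=w'aw''}T_{w'}\,\mu(T_{w''}).
\end{align}
Both have norm at most $\sum_{l\ge0}3^l5^{-l-1}=1/2$. On monomials one checks that
\begin{align}\label{eq:leibniz}
\varphi_{wa}=\varphi_w\circ R_a,\qquad \varphi_a(QP)=\mu\big((L_aQ)P\big)+\mu\big(Q\,R_aP\big).
\end{align}
In particular $\|\varphi_w\|\le2^{-|w|}$, and \eqref{eq:first} and \eqref{eq:leibniz} extend to $\cA$ by continuity.

\subsection{The score function}
\begin{lemma}\label{lem:score}
There are self-adjoint $g_1,\dots,g_N\in\cA$ with $\|g_a\|\le1/4$ such that
\begin{align}\label{eq:SD}
\mu\big((T_a+g_a)P\big)=\varphi_a(P)\qquad\text{for all }P\in\cA .
\end{align}
\end{lemma}
\begin{proof}
Consider tuples $\xi\in\cA^N$ in the ball $\max_a\|\xi_a-T_a\|\le1/2$. Extend $\xi$ to words by
\begin{align}\label{eq:higher}
\xi_\emptyset=1,\qquad\xi_{wa}=\xi_a\xi_w-L_a\xi_w .
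\end{align}
The operator $Q\mapsto\xi_aQ-L_aQ$ has norm at most $6$. Hence
\begin{align*}
\|\xi_w\|\le6^{|w|},\qquad\|\xi_w-\xi'_w\|\le|w|\,6^{|w|-1}\max_a\|\xi_a-\xi_a'\| .
\end{align*}
By \eqref{eq:small}, the map $\xi\mapsto(T_a-\sum_wr_{aw}\xi_w)_a$ is $1/4$-Lipschitz and takes values within $1/4$ of $(T_a)_a$. Let $\xi$ be its fixed point.

Define bounded functionals $\epsilon_w(P)=\mu(\xi_wP)-\varphi_w(P)$, and put $\bar\epsilon=\max_a\|\epsilon_a\|$. We have $\epsilon_\emptyset=0$. By \eqref{eq:leibniz},
\begin{align*}
\epsilon_{wa}(P)&=\epsilon_a(\xi_wP)+\varphi_a(\xi_wP)-\mu\big((L_a\xi_w)P\big)-\varphi_w(R_aP)\\
&=\epsilon_a(\xi_wP)+\epsilon_w(R_aP).
\end{align*}
Induction gives $\|\epsilon_w\|\le|w|\,6^{|w|-1}\bar\epsilon$. On the other hand, \eqref{eq:first} reads $\mu(T_aP)=\varphi_a(P)+\sum_wr_{aw}\varphi_w(P)$. Together with the fixed point equation, this gives $\epsilon_a=-\sum_wr_{aw}\epsilon_w$. So $\bar\epsilon\le\bar\epsilon/4$, and $\bar\epsilon=0$.

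Finally, the symmetries of $\mu$ give
\begin{align*}
\mu(\xi_a^*P)=\overline{\mu(\xi_aP^*)}=\overline{\varphi_a(P^*)}=\varphi_a(P).
\end{align*}
We can therefore take $g_a=(\xi_a+\xi_a^*)/2-T_a$.
\end{proof}

\subsection{The stationary diffusion}
Let $(o_a(\ell))_{a\le N,\,\ell\in\R}$ be a centered semicircular family with covariance $\tau(o_a(\ell)o_b(\ell'))=\mathbf 1_{\{a=b\}}e^{-|\ell-\ell'|}$. It is norm-continuous in $\ell$, and $\|o_a(\ell)\|=2$. In the unital $C^*$-algebra that it generates, consider the equation
\begin{align}
z(\ell)=o(\ell)-\int_{-\infty}^{\ell}e^{-(\ell-\ell')}g(z(\ell'))\,d\ell' .
\end{align}
On tuples with norms at most $3$, each $g_a$ is bounded by $1/4$. It is also $1/4$-Lipschitz for the maximum of the operator norms, because $D3^{D-1}\le5^D$. Picard iteration from $o$ therefore converges uniformly to a continuous self-adjoint solution with $\|z_a(\ell)\|\le3$.

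Each iterate at time $\ell$ lies in the algebra generated by $o(\ell')$ for $\ell'\le\ell$, and the iteration commutes with time shifts. So $z(\ell)$ lies in that algebra too, and its law $\tilde\mu$ does not depend on $\ell$.

For $h>0$, the increment $o(h)-e^{-h}o(0)$ is orthogonal to all $o(\ell)$ with $\ell\le0$, and hence free from them. Its variance is $1-e^{-2h}$. Writing $z=z(0)$, we obtain
\begin{align}\label{eq:step}
z(h)=z-h\,(z+g(z))+\sqrt{2h}\,s+\mathrm{err}(h),\qquad\|\mathrm{err}(h)\|/h\to0 .
\end{align}
Let $w$ be a word of length $D\ge1$, and put $P_i=T_{w_{i+1}}\cdots T_{w_D}T_{w_1}\cdots T_{w_{i-1}}$. Insert \eqref{eq:step} into $T_w$ and take the trace. Terms with a single $s$ vanish. Terms with two $s$'s contribute $h\sum_i\tilde\varphi_{w_i}(P_i)$ to first order, where $\tilde\varphi$ is defined from $\tilde\mu$. Here each unordered pair of positions is counted twice. By stationarity the total coefficient of $h$ is zero, that is,
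\begin{align}\label{eq:stationary}
D\,\tilde\mu(T_w)=\sum_{i=1}^D\big(\tilde\varphi_{w_i}(P_i)-\tilde\mu(g_{w_i}P_i)\big).
\end{align}
By \eqref{eq:SD} and traciality, $\mu$ and $\varphi$ satisfy the same equations.

Both laws are bounded by $3^{|w|}$ on $T_w$, so $\Delta=\sup_w5^{-|w|}|\mu(T_w)-\tilde\mu(T_w)|$ is finite. For every letter $a$,
\begin{align*}
|\varphi_a(P_i)-\tilde\varphi_a(P_i)|\le2\Delta\sum_{l\ge0}3^l5^{D-2-l}=\Delta\,5^{D-1},\qquad
|(\mu-\tilde\mu)(g_aP_i)|\le\tfrac14\Delta\,5^{D-1}.
\end{align*}
Subtracting the two versions of \eqref{eq:stationary} gives $\Delta\le\Delta/4$. Hence $\mu$ is the law of $z(0)$, which is matricial by \ref{F:matricial}.\qed

\section{Proof of Theorem~\ref{th:gap}(a)}\label{app:est}
In this appendix, $C$ denotes constants that depend only on $K$, and $n$ is large. Fix $\alpha\in(0,1)$. Choose $J$ with $m:=m_J\ge\alpha^{-2}\log(3/\alpha)$, and put $\gamma=\gamma_J$. Let $t$ be so small that
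\begin{align*}
\rho:=6\sqrt{Kt}\le\alpha\gamma/2 .
\end{align*}
Take $\cM_n$ from Proposition~\ref{prop:orbits}, with accuracy $\alpha\sqrt t$ and at most $e^{\alpha^2n^2}$ orbits. We first show that, at scale $\rho$, this set is nearly flat in the sense of Gaussian width.

\begin{lemma}\label{lem:width}
Fix $Z^0\in\cM_n$. Let $\Pi$ be the orthogonal projection of $\Herm_n^K$ onto $\{i[H,Z^0]:H\in\Herm_n\}$, and put $G^\perp=G-\Pi G$. Then
\begin{align*}
W:=\sup\big\{\langle G^\perp,Z'-Z^0\rangle:\ Z'\in\cM_n,\ \|Z'-Z^0\|_2\le\rho\big\}
\end{align*}
satisfies $\E W\le C\alpha\rho$.
\end{lemma}
\begin{proof}
The supremum over any one orbit is a $\rho$-Lipschitz function of $G$. By \ref{F:gauss}, maximizing over the orbits adds at most $\sqrt2\,\alpha\rho$ to the expectation. It therefore suffices to treat one orbit.

Fix a point $Z$ of that orbit with $\|Z-Z^0\|_2\le\rho$, and write $Z'=UZU^*$. Then $\|[U,Z]\|_2\le2\rho$. Let $\cL$ be the span of the right singular vectors of the map $B\mapsto[B,Z]$ on complex matrices, with singular values below $\gamma$. Since $Z_1$ is conjugate to $D_n$, the complex dimension of $\cL$ is at most the number of ordered pairs of eigenvalues of $D_n$ at distance below $\gamma$. By \eqref{eq:sep}, this is at most $2n^2/m$.

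Write $U=B+O$ with $B\in\cL$ and $O\perp\cL$. Then $\|[B,Z]\|_2\le2\rho$ and $\|O\|_2\le2\rho/\gamma\le\alpha$. From $Z'-Z=[U,Z]U^*$ we get
\begin{align*}
Z'-Z^0=(Z-Z^0)+[OU^*,Z^0]+[B,Z]U^*+Q,\qquad Q=[OU^*,Z-Z^0]-O[U^*,Z].
\end{align*}
The first term is fixed, so it contributes nothing to the expected supremum. The second is orthogonal to $G^\perp$, by complex linearity. For the last two, Jensen's inequality lets us replace $G^\perp$ by $G$, because $\Pi G$ is centered and independent of $G^\perp$.

By Cauchy--Schwarz, each $Q_k$ has normalized trace norm at most $4\alpha\rho$. Since $\E\max_k\|G_k\|_\op\le3$, the term $Q$ contributes at most $C\alpha\rho$.

For the remaining term, let $\Pi_0$ be the orthogonal projection onto $\{[B,Z]:B\in\cL\}$. Then
\begin{align*}
|\langle G,[B,Z]U^*\rangle|=|\langle GU,[B,Z]\rangle|\le2\rho\,\|\Pi_0(GU)\|_2 .
\end{align*}
For every complex tuple $A$ we have $\E|\langle G,A\rangle|^2=\|A\|_2^2/n^2$. So for a fixed unitary $U$, the quantity $\|\Pi_0(GU)\|_2$ has second moment at most $2/m$, and it is $1$-Lipschitz in $G$. The relevant unitaries lie within $\alpha$ of the unit ball of $\cL$. They split into at most $(3/\alpha)^{4n^2/m}$ classes of $\|\cdot\|_2$-diameter at most $4\alpha$. Choosing one unitary from each class and using \ref{F:gauss},
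\begin{align*}
\E\sup_U\|\Pi_0(GU)\|_2\le\sqrt{2/m}+\sqrt{8\log(3/\alpha)/m}+12\sqrt K\,\alpha\le C\alpha .
\end{align*}
This completes the proof.
\end{proof}

Define $\hat X$ as the point nearest to $Y$ in the convex hull of $\{Z\in\cM_n:\|Z-Y\|_2\le\rho/2\}$. If that set is empty, put $\hat X=Y$. In all cases $\|\hat X-Y\|_2\le\rho/2$. The event $\|G\|_2>2\sqrt K$ therefore contributes a vanishing amount to the risk as $n\to\infty$.

Let $X$ approximate $x$, and choose $Z^0\in\cM_n$ with $\|X-Z^0\|_2\le\alpha\sqrt t$. On the event $\|G\|_2\le2\sqrt K$, the point $Z^0$ belongs to the set above, and every point of the set is within $\rho$ of $Z^0$. Put $V=\hat X-Z^0$. The optimality condition for projection onto a convex set gives
\begin{align*}
\|V\|_2^2\le\langle Y-Z^0,V\rangle\le\sqrt t\,\|\Pi G\|_2\|V\|_2+\sqrt t\,W+\alpha\sqrt t\,\rho .
\end{align*}
Hence $\|V\|_2^2\le t\|\Pi G\|_2^2+2\sqrt t\,W+2\alpha\sqrt t\,\rho$. The range of $\Pi$ has dimension at most $n^2$, so $\E\|\Pi G\|_2^2\le1$. Also $W\ge0$. Lemma~\ref{lem:width} now yields
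\begin{align*}
\limsup_{n\to\infty}\E\|\hat X-X\|_2^2\le(1+C\alpha)\,t .
\end{align*}
This holds for all small $t$, and $\alpha$ was arbitrary.\qed

\section{Useful results}\label{app:useful}
We list the standard facts used above.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:free} If $X^{(n)}$ approximates $x$, then almost surely $(X^{(n)},G)$ approximates $(x,s)$ \cite{V91,NS}. Moreover $\|G_k\|_\op\to2$ almost surely and in every $L^q$, so expected normalized traces converge as well.

\item\label{F:matricial} A self-adjoint tuple of $m\times m$ matrices over a $C^*$-algebra generated by a semicircular family is matricial. So is a limit in law of uniformly bounded matricial tuples. These follow from \ref{F:free} by polynomial approximation, spectral truncation and a diagonal argument.

\item\label{F:cum} Free cumulants are multilinear and add for free tuples. A family of cumulants defines a formal law if and only if it is invariant under rotation of words and is conjugated by reversal. If $|\mu(T_w)|\le\beta^{|w|}$ for all $w$, then $|\kappa_w|\le(16\beta)^{|w|}$. This is because the number of non-crossing partitions and their M\"obius function are each bounded by $4^{|w|}$ \cite{NS}.

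\item\label{F:one} If a self-adjoint element has distribution $\lambda$, then its free entropy is
\[
\iint\log|a-b|\,\lambda(da)\lambda(db)+\tfrac34+\tfrac12\log2\pi
\]
\cite{V2}. The distribution of $x_1+\sqrt t\,s_1$ has a density bounded by $1/(\pi\sqrt t)$ \cite{Biane}.

\item\label{F:jung} If $x$ is matricial and the distribution of $x_1$ has no atoms, then $\delta_0(x)\ge1$ \cite{Jung}.

\item\label{F:gauss} If $F_1,\dots,F_M$ are $L$-Lipschitz functions of $G$ for $\|\cdot\|_2$, then
\[
\E\max_iF_i\le\max_i\E F_i+L\sqrt{2\log M}/n
\]
\cite{BLM}. A ball of radius $R$ in a real normed space of dimension $q$ has an $\epsilon$-net with at most $(1+2R/\epsilon)^q$ points.
\end{enumerate}

\end{document}
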